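# A SHORT CONVERGENCE PROOF FOR BLOCK-ITERATIVE ALGORITHMS WITH SEMINORM-INDUCED OBLIQUE PROJECTIONS

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the theorem of Censor and Elfving that block-iterative seminorm-induced oblique projections converge to a solution of a consistent convex feasibility problem in $\mathbb{R}^n$. As in that theorem, the sets are directionally affine and each is used infinitely often, while the diagonal weighting matrices sum to the identity and have positive entries bounded away from zero. The proof exhibits a ball which the iterates enter and cannot leave, and it allows relaxation parameters in any compact subinterval of $(0,2)$. The same estimates treat diminishing weights, when the positive entries of each matrix are uniformly comparable, and the fully simultaneous algorithm with fixed matrices in the inconsistent case, when the proximity function has a minimizer.

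## 1. Introduction

This paper is motivated by the work of Censor and Elfving [6], who carried the component averaging method of Censor, Gordon, and Gordon [7] over from linear equations to convex sets. Their scheme weights each set by a diagonal matrix, which may be singular and may change at every step, and projects onto the set in the seminorm of that matrix. Their main result [6, Theorem 3.3] gives convergence to a common point of the sets, under assumptions recalled in Theorem 3.3 below.

The difficulty is that a set may stay unused for arbitrarily long stretches. In [6], an identity for auxiliary functions and a chain of limit relations first show that the projection residuals vanish. A cluster point is then supposed to be infeasible, and the iteration is cut into windows in which all sets occur. The first use of a set that misses the cluster point is located in each window, and a further subsequence yields a contradiction. Uniqueness of the cluster point and underrelaxation receive separate arguments. How much of this is needed?

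We show that one descent inequality, used twice, is enough. Used at a feasible point, it shows that a set which misses a cluster point $x^*$ is never acted upon while the iterate lies in a certain ball around $x^*$. It may therefore be used inside that ball at $x^*$ itself, and this gives convergence and feasibility together. There are no residual limits, windows, or nested subsequences, and relaxation needs no separate treatment.

Section 2 contains the two facts about projections that we use. The proof of the main theorem consists of Propositions 2.3 and 3.4 and the two paragraphs after the latter. The remaining results are supplements. Theorem 3.5 answers a question of [6] on diminishing weights in the case where the positive entries of each matrix are uniformly comparable. Section 4 reproves the inconsistent-case results of [6] and allows overrelaxation. No result of [6], and no other convergence theorem, is invoked.

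The ingredients have a long history. With scalar weights the scheme is the block-iterative projections method of Aharoni and Censor [1], and our descent inequality is the diagonal version of a standard estimate; see Flåm and Zowe [12] and Bauschke and Borwein [2]. That the iterates cannot move away from a cluster point while only sets containing it are used is the basis of the subsequence arguments of Elsner, Koltracht, and Neumann [11] and of [6]. These are the arguments closest to ours. The idea of paying for the other steps by a loss of distance to a feasible point goes back at least to [1]. Our simplification is to express this loss by an inequality, (3.6), which does not involve the iteration index, so that continuity at a single point replaces the subsequence argument.

Later treatments of scalar weights include that of Szwarc [14], which rests on a compactness lemma proved by repeated extraction, and that of Censor, Reem, and Zaknoon [8] for continuous cutters. For diagonal weights, Byrne's method [3] covers fixed blocks and matrices, as explained in [6]. Cegielski and Censor [5] study fixed componentwise weights for componentwise cutters.

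## 2. Projections with respect to a diagonal seminorm

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}(x,Q)$ for the Euclidean distance from $x$ to $Q$, and $e^j$ for the $j$th standard basis vector. In this section, $Q\subseteq\mathbb{R}^n$ is nonempty, closed, and convex, $G=\operatorname{diag}(g_1,\dots,g_n)\neq0$ has nonnegative entries, and $|x|_G^2:=\langle x,Gx\rangle$. The next two notions are those of [6].

*Definition 2.1* (directional affinity). The set $Q$ is directionally affine with respect to $G$ if, for each $j$ with $g_j=0$, it contains two distinct points whose difference is a multiple of $e^j$, and it contains the line through every such pair.

*Definition 2.2* (seminorm-induced oblique projection). For such a set, $P_Q^G(x)$ is the point $p\in Q$ which minimizes $|u-x|_G$ over $u\in Q$ and satisfies $p_j=x_j$ whenever $g_j=0$.

This point exists and is unique. Indeed, if $g_j=0$, then $Q$ contains a line $w+\mathbb{R}e^j$. For $u\in Q$ and $t\in\mathbb{R}$, the points $(1-s)u+s(w+(t/s)e^j)\in Q$ tend to $u+te^j$ as $s\to0^+$, so $u+te^j\in Q$. Thus $Q$ leaves the coordinates with $g_j=0$ free. In the remaining coordinates, we are taking the nearest point of a closed convex set in an inner product norm.

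PROPOSITION 2.3. *Let $Q$ be directionally affine with respect to $G$, let the positive entries of $G$ be at least $\epsilon>0$, and put $d:=P_Q^G(x)-x$. Then*

$$\langle Gd,z-x\rangle\geq|d|_G^2\quad\text{for all }z\in Q,\tag{2.1}$$

$$|d|_G^2\geq\epsilon\operatorname{dist}(x,Q)^2.\tag{2.2}$$

*Proof.* The segment from $x+d$ to $z$ lies in $Q$, so $t\mapsto|d+t(z-x-d)|_G^2$ attains its minimum over $[0,1]$ at $t=0$. Its derivative there is nonnegative, which is (2.1). Since $d_j=0$ whenever $g_j=0$, we have $|d|_G^2\geq\epsilon\|d\|^2$. This gives (2.2) because $x+d\in Q$. $\square$

## 3. Convergence of the block-iterative scheme

Let $C_1,\dots,C_m\subseteq\mathbb{R}^n$ and $C:=\cap_{i=1}^mC_i$. For each $k\geq0$, let $G_1^k,\dots,G_m^k$ be nonnegative diagonal $n\times n$ matrices with

$$\sum_{i=1}^mG_i^k=I.\tag{3.1}$$

The block used at step $k$ is $B(k):=\{i\mid G_i^k\neq0\}$.

*Definition 3.1* (fairness). A sequence of matrices satisfying (3.1) is fair if there is an $\epsilon>0$ such that every positive entry of every $G_i^k$ is at least $\epsilon$.

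*Algorithm 3.2* (see [6]). *Initialization:* choose any $x^0\in\mathbb{R}^n$.

*Iterative step:* with a relaxation parameter $\lambda_k\geq0$, put

$$x^{k+1}=x^k+\lambda_k\Bigg(\sum_{i\in B(k)}G_i^kP_{C_i}^{G_i^k}(x^k)-x^k\Bigg).\tag{3.2}$$

The following is the main theorem. The case $\lambda_k=1$ is [6, Theorem 3.3], and the case $\lambda_k\leq1$ is [6, Theorem 3.6].

THEOREM 3.3. *Assume that*

(i) *the sets $C_1,\dots,C_m$ are nonempty, closed, and convex,*

(ii) *$C\neq\varnothing$,*

(iii) *the sequence $\{\{G_i^k\}_{i=1}^m\}_{k\geq0}$ is fair,*

(iv) *each index $i$ belongs to $B(k)$ for infinitely many $k$,*

(v) *$C_i$ is directionally affine with respect to $G_i^k$ whenever $i\in B(k)$.*

*If $\tau\leq\lambda_k\leq2-\tau$ for some $\tau>0$ and all $k\geq0$, then every sequence generated by Algorithm 3.2 converges to a point of $C$.*

For $i\in B(k)$, put $d^{i,k}:=P_{C_i}^{G_i^k}(x^k)-x^k$, and let

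$$v^k:=\sum_{i\in B(k)}G_i^kd^{i,k},\qquad a_k:=\sum_{i\in B(k)}|d^{i,k}|_{G_i^k}^2.$$

By (3.1), the iterative step reads $x^{k+1}=x^k+\lambda_kv^k$.

PROPOSITION 3.4. *Assume* (i), (v), *and* (3.1). *If $z\in C_i$ for all $i\in B(k)$, then*

$$\|x^{k+1}-z\|^2\leq\|x^k-z\|^2-\lambda_k(2-\lambda_k)a_k.\tag{3.3}$$

*Proof.* By (3.1) and the convexity of $t\mapsto t^2$, applied in each coordinate, any vectors $u^i$ satisfy

$$\Bigg\|\sum_{i\in B(k)}G_i^ku^i\Bigg\|^2\leq\sum_{i\in B(k)}|u^i|_{G_i^k}^2.\tag{3.4}$$

In particular, $\|v^k\|^2\leq a_k$. Expanding the square gives, for every $y\in\mathbb{R}^n$,

$$\|x^{k+1}-y\|^2\leq\|x^k-y\|^2-2\lambda_k\langle v^k,y-x^k\rangle+\lambda_k^2a_k.\tag{3.5}$$

For $y=z$, the inner product is at least $a_k$ by (2.1). $\square$

*Proof of Theorem 3.3.* Fix $z\in C$. By (3.3), $\|x^k-z\|$ is nonincreasing. Hence the iterates have a cluster point $x^*$, and $\|x^{k+1}-z\|\geq\|x^*-z\|$ for all $k$. Inserting this and (2.2) into (3.3), we see that whenever $i\in B(k)$, the point $x=x^k$ satisfies

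$$\tau^2\epsilon\operatorname{dist}(x,C_i)^2\leq\|x-z\|^2-\|x^*-z\|^2.\tag{3.6}$$

If $x^*\notin C_i$, then (3.6) is false at $x=x^*$ and so, by continuity, near $x^*$. Choose an open ball $U$, centered at $x^*$, on which it is false for each of these finitely many $i$. Then

$$x^k\in U\ \Longrightarrow\ x^*\in\bigcap_{i\in B(k)}C_i\ \Longrightarrow\ \|x^{k+1}-x^*\|\leq\|x^k-x^*\|\ \Longrightarrow\ x^{k+1}\in U,$$

where the middle implication is Proposition 3.4. Since $x^*$ is a cluster point, some iterate lies in $U$, and all four statements hold from then on. The third shows that the whole sequence converges to its cluster point $x^*$. The second, with (iv), shows that $x^*\in C$. $\square$

Censor and Elfving ask, after their Definition 3.1, whether fairness can be replaced by a divergent series condition like that of [1]. The next theorem shows that it can if the positive entries within each matrix are uniformly comparable. We make no claim without this restriction. The proof combines the idea of [1] mentioned in the introduction with the usual quasi-Fejér argument, for which see Combettes [10].

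THEOREM 3.5. *Assume* (i), (ii), (v), *and* (3.1), *and let $0\leq\lambda_k\leq2-\tau$ for some $\tau>0$ and all $k$. Let $w_i^k$ be the smallest positive entry of $G_i^k$, with $w_i^k:=0$ if $G_i^k=0$. Suppose that there is a $\kappa\geq1$ such that, for all $i$ and $k$, no entry of $G_i^k$ exceeds $\kappa^2w_i^k$. Then every sequence generated by Algorithm 3.2 converges, and its limit belongs to each $C_i$ for which $\sum_k\lambda_kw_i^k=\infty$.*

*Proof.* By (3.3) with $z\in C$, the iterates are bounded and $\sum_k\lambda_ka_k<\infty$. Let $x^*$ be a cluster point, and choose $r>0$ with $\operatorname{dist}(x^*,C_i)\geq2r$ whenever $x^*\notin C_i$. We claim that if $\|x^k-x^*\|\leq r$ and $i\in B(k)$, then

$$\langle G_i^kd^{i,k},x^*-x^k\rangle\geq-\kappa|d^{i,k}|_{G_i^k}^2.\tag{3.7}$$

For $x^*\in C_i$, this follows from (2.1). Otherwise $\|x^*-x^k\|\leq r\leq\operatorname{dist}(x^k,C_i)$, so (2.2) gives

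$$|x^*-x^k|_{G_i^k}^2\leq\kappa^2w_i^k\operatorname{dist}(x^k,C_i)^2\leq\kappa^2|d^{i,k}|_{G_i^k}^2,$$

and (3.7) follows from the Cauchy–Schwarz inequality.

Put $s_k:=\min\{\|x^k-x^*\|^2,r^2\}$. Then, for all $k$,

$$s_{k+1}\leq s_k+2(\kappa+1)\lambda_ka_k.$$

This is trivial if $s_k=r^2$, and otherwise it follows from (3.5) and (3.7). The last terms are summable, so $\limsup s_k\leq\liminf s_k=0$, that is, $x^k\to x^*$. Finally, by (2.2),

$$\sum_k\lambda_kw_i^k\operatorname{dist}(x^k,C_i)^2\leq\sum_k\lambda_ka_k<\infty,$$

which forces $\operatorname{dist}(x^*,C_i)=0$ when $\sum_k\lambda_kw_i^k=\infty$. $\square$

The scalar weights of [1] correspond to $G_i^k=w_i^kI$ and $\kappa=1$.

## 4. The fully simultaneous algorithm in the inconsistent case

Now let $G_i^k=G_i\neq0$ for all $i$ and $k$, and allow $C$ to be empty. Define

$$d^i(x):=P_{C_i}^{G_i}(x)-x,\qquad v(x):=\sum_{i=1}^mG_id^i(x),\qquad F(x):=\sum_{i=1}^m|d^i(x)|_{G_i}^2.$$

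The proximity function $F$ is continuous, because $|d^i(x)|_{G_i}=\min_{u\in C_i}|u-x|_{G_i}$ is Lipschitz in $x$.

The next theorem contains [6, Theorems 4.3 and 4.4]. Its forerunners for orthogonal projections are due to Iusem and De Pierro [13] and Combettes [9]; see also Byrne and Censor [4]. The proof is the familiar estimate for the gradient method on a smooth convex function, obtained here directly from (2.1) and (3.4).

THEOREM 4.1. *Assume* (i) *and* (v) *of Theorem 3.3, with $G_i^k=G_i\neq0$ and $\sum_iG_i=I$. If $F$ has a minimizer and $\tau\leq\lambda_k\leq2-\tau$ for some $\tau>0$ and all $k$, then every sequence generated by Algorithm 3.2 converges to a minimizer of $F$.*

*Proof.* Let $z$ be any minimizer, and put $\Delta(x):=F(x)-F(z)$. Since $x+d^i(x)\in C_i$,

$$F(z)\leq F(x+v(x))\leq\sum_{i=1}^m|d^i(x)-v(x)|_{G_i}^2=F(x)-\|v(x)\|^2.$$

Thus $\|v(x)\|^2\leq\Delta(x)$ for all $x$, and in particular $v(z)=0$. Applying (2.1) to the point $z+d^i(z)\in C_i$ gives

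$$2\langle G_id^i(x),z-x\rangle\geq|d^i(x)|_{G_i}^2-|d^i(z)|_{G_i}^2+|d^i(x)-d^i(z)|_{G_i}^2.$$

Summing over $i$ and using (3.4) and $v(z)=0$, we obtain $2\langle v(x),z-x\rangle\geq\Delta(x)+\|v(x)\|^2$. Hence

$$\begin{aligned}\|x^{k+1}-z\|^2&\leq\|x^k-z\|^2-\lambda_k\big(\Delta(x^k)-(\lambda_k-1)\|v(x^k)\|^2\big)\\&\leq\|x^k-z\|^2-\tau^2\Delta(x^k),\end{aligned}\tag{4.1}$$

because $\tau\leq1$ and so $(\lambda_k-1)\|v(x^k)\|^2\leq(1-\tau)\Delta(x^k)$. The iterates are therefore bounded and $\Delta(x^k)\to0$. By continuity, a cluster point $x^*$ minimizes $F$, and (4.1) with $z=x^*$ shows that $x^k\to x^*$. $\square$

## References

[1] R. Aharoni and Y. Censor, *Block-iterative projection methods for parallel computation of solutions to convex feasibility problems*, Linear Algebra Appl. **120** (1989), 165–175.

[2] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev. **38** (1996), no. 3, 367–426.

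[3] C. Byrne, *Iterative projection onto convex sets using multiple Bregman distances*, Inverse Problems **15** (1999), no. 5, 1295–1313.

[4] C. Byrne and Y. Censor, *Proximity function minimization using multiple Bregman projections, with applications to split feasibility and Kullback-Leibler distance minimization*, Ann. Oper. Res. **105** (2001), 77–98.

[5] A. Cegielski and Y. Censor, *On componental operators in Hilbert space*, arXiv:2111.02830, 2021.

[6] Y. Censor and T. Elfving, *Iterative algorithms with seminorm-induced oblique projections*, Abstr. Appl. Anal. **2003** (2003), no. 7, 387–406.

[7] Y. Censor, D. Gordon, and R. Gordon, *Component averaging: an efficient iterative parallel algorithm for large and sparse unstructured problems*, Parallel Comput. **27** (2001), no. 6, 777–808.

[8] Y. Censor, D. Reem, and M. Zaknoon, *A generalized block-iterative projection method for the common fixed point problem induced by cutters*, arXiv:2204.09770, 2022.

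[9] P. L. Combettes, *Inconsistent signal feasibility problems: least-squares solutions in a product space*, IEEE Trans. Signal Processing **42** (1994), 2955–2966.

[10] ———, *Quasi-Fejérian analysis of some optimization algorithms*, Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, Amsterdam, 2001, pp. 115–152.

[11] L. Elsner, I. Koltracht, and M. Neumann, *Convergence of sequential and asynchronous nonlinear paracontractions*, Numer. Math. **62** (1992), 305–319.

[12] S. D. Flåm and J. Zowe, *Relaxed outer projections, weighted averages and convex feasibility*, BIT **30** (1990), 289–300.

[13] A. N. Iusem and A. R. De Pierro, *Convergence results for an accelerated nonlinear Cimmino algorithm*, Numer. Math. **49** (1986), no. 4, 367–378.

[14] R. Szwarc, *Convergence of weighted averages of relaxed projections*, arXiv:0709.2245, 2007.
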